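# Testing Determinantal Point Processes Against Strongly Rayleigh Alternatives with Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a distribution $q$ over the subsets of an $n$-element set is a determinantal point process (DPP), or is $\epsilon$-far from every DPP, requires $\Omega(2^{n/2}/\epsilon^2)$ samples. We show that $\mathrm{poly}(n/\epsilon)$ samples suffice once $q$ is known to be strongly Rayleigh. The result covers every real symmetric kernel. For a given kernel, our test runs in polynomial time. Its sample size is independent of $n$ in normalized Hamming transport distance, and is near-linear in $n$, which is optimal, under constant noise. The proof rests on a dimension-free rigidity inequality for DPPs among strongly Rayleigh measures. We also show that exponentially many samples remain necessary under weaker forms of negative dependence, and for strongly Rayleigh null hypotheses that are not determinantal.

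## 1 Introduction

Determinantal point processes are a standard model for random subsets whose elements repel each other [18]. A DPP on $[n]$ is specified by a real symmetric kernel $K$ with eigenvalues in $[0,1]$, and contains a given set $S$ with probability $\det K_S$. Gatmiry, Aliakbarpour and Jegelka [15] asked how many samples are needed to check whether this model fits the data. They proved that the answer is $\tilde\Theta(\sqrt N/\epsilon^2)$, where $N=2^n$, and asked whether structural assumptions can reduce the cost.

Their hard instances are far from all log-submodular distributions, so the lower bound reflects the difficulty of detecting attraction hidden in a distribution. But DPPs are usually proposed for data already believed to be repulsive. The competing models are then $k$-DPPs, conditioned Bernoulli sampling, or symmetric exclusion processes with a deterministic start. All of these are *strongly Rayleigh* (SR) [7]. This leads to our question: *how hard is it to test whether a strongly Rayleigh distribution is determinantal?*

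Counting parameters suggests that little is gained, since SR measures form a full-dimensional subset of the probability simplex. Indeed, we show that testing the fit of a given SR measure against other SR measures can require $N^{1/2-o(1)}$ samples.

DPPs turn out to be exceptional. The third central moments of an SR measure are bounded in terms of its covariances, and DPPs attain the bound with equality. We turn this extremality into a global statement: an SR measure is close to a given DPP as soon as the two nearly agree in their means, their covariances, and the expectation of one further explicit statistic.

Our contributions are the following.

- We give a tester for the class of all DPPs that uses $\mathrm{poly}(n/\epsilon)$ samples against SR alternatives. Testing the fit of a given kernel also takes polynomial time.
- For a given kernel, we show that $\mathrm{poly}(1/\epsilon)$ samples suffice in normalized transport distance. In $\ell_1$-distance with constant noise and accuracy, $\tilde\Theta(n)$ samples are necessary and sufficient.
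- We show that the $\Omega(\sqrt N/\epsilon^2)$ bound persists, at inverse polynomial accuracy, for alternatives that are both Rayleigh and strongly log-concave. A nearly identical bound holds against SR alternatives if the null hypothesis is a $k$-DPP.

## 2 Related work

**Distribution testing.** The closest work is [15]. To our knowledge, no subexponential bound was known for its problem under the SR assumption. Restricting the alternatives is known to give polynomial testers for Bayesian networks of bounded in-degree [9] and Ising models with bounded interactions [10]. Those alternatives have polynomially many parameters, whereas ours have $2^n-1$. Another way around exponential bounds is conditional sampling [5]. We use only independent samples.

**Real stability and principal minors.** Brändén [8] characterized stable multi-affine polynomials by the nonnegativity of their Rayleigh differences. Symmetric determinantal polynomials are those whose Rayleigh differences are squares [19]. In three variables, the discriminant of a Rayleigh difference is Cayley's hyperdeterminant, whose orbit cuts out the variety of symmetric principal minors [17, 20, 1]. Our Lemma 2 restates these known facts in terms of moments. The characterizations are exact and involve exponentially many equations. Our contribution is a robust criterion that can be checked from few samples.

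**Learning DPPs.** Urschel et al. [23] learn kernels under assumptions on their entries and cycle structure. Baraud [3] studies robust estimation of the distribution itself, and maximum likelihood estimation is NP-hard [16]. An estimate by itself does not tell us whether the model fits.

**Stochastic localization.** Our analysis uses Eldan's process [12], in its interpretation as a Gaussian observation channel [11]. We also use the relation between relative entropy and mismatched estimation [24].

## 3 Notation and definitions

We identify subsets of $[n]$ with vectors in $\{0,1\}^n$, and assume $n\ge2$ and $0<\epsilon\le1/2$. As in [15], $\ell_1(q,p)=\frac12\sum_x|q(x)-p(x)|$. We write $\mathrm{KL}$ for relative entropy. The *transport distance* $W(q,p)$ is the minimum of $\mathbb E\|X-X'\|_1/n$ over couplings of $q$ and $p$. The letters $c,C$ denote positive absolute constants that may change from line to line.

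For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. We write $D_u$ for the diagonal matrix with diagonal $u$, and $\circ$ for the entrywise product. Schur's inequality states that $\|B\circ B'\|_{\rm op}\le\|B\|_{\rm op}\|B'\|_{\rm op}$.

A distribution $q$ has mean $\mu_q$, covariance $\Sigma_q$ and third central moment tensor $T_q$. We put $T[u]_{ij}=\sum_kT_{ijk}u_k$ and $T[u,u,u]=u^\top T[u]u$. The *tilt* of $q$ by $h\in\mathbb R^n$ is $q^h(x)\propto q(x)e^{\langle h,x\rangle}$.

**DPPs.** A *kernel* is a real symmetric matrix with $0\preceq K\preceq I$. Its DPP has mass function $p_K(J)=(-1)^{|\bar J|}\det(K-I_{\bar J})$, where $I_{\bar J}$ is the diagonal indicator matrix of the complement of $J$.

**Negative dependence.** Let $g_q(z)=\mathbb E_q\prod_i z_i^{X_i}$. The distribution $q$ is *strongly Rayleigh* if $g_q$ is *stable*, meaning nonzero whenever all $\operatorname{Im}z_i>0$. We use three known facts.

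- **(F1)** [7] DPPs are SR. Marginals and tilts of SR measures are SR. If $q$ is SR, then the homogenization of $g_q$ is stable.
- **(F2)** [8] A nonzero real multi-affine polynomial $g$ is stable if and only if $\partial_ig\,\partial_jg-g\,\partial_i\partial_jg\ge0$ on $\mathbb R^n$ for all $i\ne j$.
- **(F3)** [22, Theorem 3.2] If $q$ is SR and $f$ is 1-Lipschitz in Hamming distance, then $\Pr_q[|f-\mathbb Ef|>a]\le5e^{-a^2/(48n)}$.

A distribution is *Rayleigh* if all its tilts have nonpositive pairwise covariances. This implies log-submodularity. It is *strongly log-concave* if $g_q$ and its nonzero partial derivatives of all orders are log-concave on the positive orthant.

**Noise.** For $0\le\eta\le1/2$, let $\mathcal N_\eta q$ be the law of a sample from $q$ after each bit is flipped independently with probability $\eta$. With $\sigma_i=2X_i-1$, define
$$\hat g_q(z)=\mathbb E_q\prod_i(1+z_i\sigma_i)=\prod_i(1-z_i)\cdot g_q\Big(\tfrac{1+z_1}{1-z_1},\dots,\tfrac{1+z_n}{1-z_n}\Big).\tag{1}$$
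Then $q(x)=2^{-n}\hat g_q(2x-\mathbf 1)$, and $\hat g_q$ is stable exactly when $g_q$ is. Noise replaces $z$ by $(1-2\eta)z$, so it preserves the SR property. Since $\hat g_{p_K}(z)=\det(I-D_z(I-2K))$, the measure $\mathcal N_\eta p_K$ is the DPP with kernel $(1-2\eta)K+\eta I$.

**Testing.** A *goodness-of-fit tester* receives $K$ and samples from $q$. It must accept if $q=p_K$ and reject if $\ell_1(q,p_K)\ge\epsilon$. A *DPP tester* receives only samples. It must accept DPPs and reject distributions that are $\epsilon$-far from all DPPs. Both must be correct with probability $0.99$. A tester works *against* a class if rejection is required only for $q$ in that class. Running times count real arithmetic operations, including elementary functions and draws of standard random variables.

## 4 Main results

**Upper bound.** Our main theorem makes no assumption on the spectrum, entries or cycle structure of the kernel.

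**Theorem 1 (Upper bound).** *Against strongly Rayleigh alternatives:*

1. *There is a goodness-of-fit tester that uses $m=\mathrm{poly}(n/\epsilon)$ samples and time $O(mn^3)$.*
2. *There is a DPP tester that uses $O(mn^2\log(n/\epsilon))$ samples.*
3. *If $\ell_1$ is replaced by $W$, there is a goodness-of-fit tester that uses $\mathrm{poly}(1/\epsilon)$ samples, for every $n$.*

The exponents are large and we have not optimized them. The proof gives $O(n^{81}/\epsilon^{84})$ in part 1 and $O(\epsilon^{-84})$ in part 3. For noisy data, the same algorithm has the optimal power of $n$.

**Definition 1.** For $0<\zeta<1/2$, a distribution is *$\zeta$-normal* if it equals $\mathcal N_\zeta q_0$ for some SR measure $q_0$. A kernel is $\zeta$-normal if its eigenvalues lie in $[\zeta,1-\zeta]$.

The condition on kernels is the spectral condition of [15]. It implies that $p_K$ is $\zeta$-normal.

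**Theorem 2 (Normal distributions).** *For $\zeta$-normal kernels and against $\zeta$-normal alternatives, goodness of fit can be tested with*
$$m=\frac n{\epsilon^4}\Big(\frac{\log(n/\epsilon)}\zeta\Big)^{O(1)}$$
*samples. Membership in the class of DPPs with $\zeta$-normal kernels can be tested with $\tilde O(mn^2)$ samples. For $\zeta\le1/4$ and $\epsilon\le c$, goodness of fit requires $\Omega(n/\epsilon^2)$ samples.*

**Lower bound.** Theorem 1 needs both the SR assumption on the alternative and the determinantal form of the null hypothesis.

**Theorem 3 (Lower bound).** *Let $n$ be sufficiently large.*

1. *For $2^{-n}\le\epsilon\le c/n^2$, every DPP tester needs $\Omega(\sqrt N/\epsilon^2)$ samples, even against distributions that are both Rayleigh and strongly log-concave.*
2. *For even $n$ and $\epsilon\le c/n^3$, distinguishing the uniform distribution on sets of size $n/2$ from the SR measures that are $\epsilon$-far from it needs $\Omega(n^{-1/4}\sqrt N/\epsilon^2)$ samples.*

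The null hypothesis in part 2 is a $k$-DPP, that is, a DPP conditioned on its size. It is SR, so Theorem 1 cannot be proved by learning $q$ as a general SR measure.

## 5 An Algorithm for Testing DPPs

We first treat a given kernel $K$. We observe a sample through gradually decreasing Gaussian noise and compare its posterior distributions under $q$ and $p_K$. The difference of the posterior means is driven by the difference of the covariances, which is driven in turn by the difference of the third moments. In general this hierarchy continues. For a DPP and an SR measure, we can close it at order three. The next three lemmas and Theorem 4 are proved in Appendix A.

**Moments of a DPP.** The posterior distributions are tilts, and tilts of a DPP are explicit.

**Lemma 1.** *The tilt $(p_K)^h$ is the DPP with kernel*
$$K^h=VK\big(I+(V^2-I)K\big)^{-1}V,\qquad V=\operatorname{diag}(e^{h_i/2}),$$
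*and $\|K^h-K^{h'}\|_{\rm tr}\le\frac12\|h-h'\|_1$. With $A=I-2K$, the moments of $p_K$ are*
$$\Sigma=\tfrac14(I-A\circ A),\qquad T[u]=\tfrac14A\circ(D_u-AD_uA).\tag{2}$$
*They satisfy $0\preceq\Sigma\preceq I/2$, $\|T[u]\|\le\frac12\|u\|$ and $|T[u,u,u]|\le\frac12\|u\|_\infty\|u\|^2$.*

**Closing the hierarchy.** Define
$$F(\Sigma)=3\|\Sigma\|^2-2\sum_i\Sigma_{ii}^2-4\operatorname{tr}\Sigma^3 .$$

**Lemma 2.** *Every SR measure satisfies $\|T_q\|^2\le F(\Sigma_q)$. Every DPP satisfies this with equality.*

Suppose that $q$ has the same covariance as $p=p_K$. Then $T_q$ lies in a Euclidean ball with $T_p$ on its boundary, so the single number $\langle T_p,T_q\rangle$ controls $\|T_q-T_p\|$.

To allow unequal means and covariances, let $\mu,\Sigma,T$ be the moments of $p_K$. Put $w=x-\mu$ and $G=\nabla F(\Sigma)=6\Sigma-4I\circ\Sigma-12\Sigma^2$. Our statistic is
$$\phi_K(x)=\langle G,\,ww^\top-\Sigma\rangle-2\langle T[w],\,ww^\top-3\Sigma\rangle+2F(\Sigma).\tag{3}$$
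By (2), it can be evaluated in time $O(n^3)$.

**Lemma 3.** *Let $q$ be SR and $p=p_K$. Put $\delta=\mu_q-\mu_p$, $\Delta=\Sigma_q-\Sigma_p$ and $\Gamma=T_q-T_p$. Then $\mathbb E_p\phi_K=0$ and*
$$\|\Gamma\|^2\le\mathbb E_q\phi_K+3\|\Delta\|^2+2\|\delta\|^2+6\langle T_p[\delta],\Delta\rangle .$$

The term $\mathbb E_q\phi_K$ is linear in $q$. Its average over posterior distributions can therefore be estimated from ordinary samples, without conditioning.

**The discrepancy.** Let $X\sim q$, let $B_t$ be an independent standard Brownian motion in $\mathbb R^n$, and set
$$Y_t=tX+B_t,\qquad h_t=Y_t-\tfrac t2\mathbf 1,\qquad L(t)=\mathbb E\,\phi_{K^{h_t}}(X).$$
With $p=p_K$, define
$$\mathcal D(q,K)=2\|\mu_q-\mu_p\|^2+2\|\Sigma_q-\Sigma_p\|^2+\int_0^\infty e^{-5t}L(t)\,dt .$$

**Theorem 4 (Rigidity).** *For every kernel $K$ we have $\mathcal D(p_K,K)=0$. For every SR measure $q$ and every $0<\eta\le1/2$,*
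$$\mathrm{KL}(\mathcal N_\eta q\,\|\,\mathcal N_\eta p_K)\le\eta^{-40}\,\mathcal D(q,K).$$

The tester computes an unbiased estimate of $\mathcal D$ from $5m$ samples.

> **Algorithm 1.** Fit-Tester$(K,\gamma,m)$
>
> 1. For each of $m$ samples $X$, independently draw $t$ from the exponential law of rate 5 and $Z\sim N(0,I)$. Put $h=t(X-\frac12\mathbf 1)+\sqrt t\,Z$. Let $\hat L$ be the average of the values $\frac15\phi_{K^h}(X)$.
> 2. For each of $2m$ fresh pairs of samples $(X,X')$, form
> $$\xi=\big(X-\mu_{p_K},\ \tfrac12(X-X')(X-X')^\top-\Sigma_{p_K}\big).$$
> Let $\bar\xi$ and $\bar\xi'$ be the averages over the first and last $m$ pairs.
> 3. Accept if $\hat{\mathcal D}=2\langle\bar\xi,\bar\xi'\rangle+\hat L$ is at most $\gamma/2$. Otherwise reject.

### 5.1 Correctness of the Testing Algorithm

The following bounds are proved in Appendix B.

**Lemma 4.** *We have $|\phi_K|\le Cn$. If $q$ is SR and $\mathcal D=\mathcal D(q,K)$, then*
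$$\mathbb E\hat{\mathcal D}=\mathcal D,\qquad \operatorname{Var}\hat{\mathcal D}\le C\Big(\frac{n(1+\mathcal D)}m+\frac{n^2}{m^2}\Big).$$

Take
$$m=\lceil Cn(\gamma^{-1}+\gamma^{-2})\rceil.\tag{4}$$
The variance is then an arbitrarily small constant times $\max(\gamma,\mathcal D)^2$. By Chebyshev's inequality, with probability $0.99$ the algorithm accepts if $\mathcal D\le\gamma/4$ and rejects if $\mathcal D\ge\gamma$. It runs in time $O(mn^3)$. It remains to choose $\gamma$.

*Proof of Theorem 1, part 1.* Noise changes a sample with probability at most $n\eta$. Pinsker's inequality and Theorem 4 give
$$\ell_1(q,p_K)\le2n\eta+\sqrt{\eta^{-40}\mathcal D/2}.$$
Take $\eta=\epsilon/(4n)$. Then $\ell_1(q,p_K)\ge\epsilon$ implies $\mathcal D\ge\gamma:=\frac12\epsilon^2\eta^{40}$, and (4) gives $m=O(n^{81}/\epsilon^{84})$. ∎

*Proof of Theorem 1, part 3.* By (F3), every 1-Lipschitz $f$ satisfies $\mathbb E_\nu e^{s(f-\mathbb E_\nu f)}\le e^{Cns^2}$ for every SR measure $\nu$ and real $s$. By the Bobkov–Götze theorem [6], this implies $W(\nu',\nu)\le C\sqrt{\mathrm{KL}(\nu'\|\nu)/n}$ for all $\nu'$. With $\nu=\mathcal N_\eta p_K$ and $\nu'=\mathcal N_\eta q$ we obtain
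$$W(q,p_K)\le2\eta+C\sqrt{\eta^{-40}\mathcal D/n}.$$
Take $\eta=\epsilon/4$ and $\gamma=cn\epsilon^{42}$. Then (4) gives $m=O(\epsilon^{-42}+\epsilon^{-84}/n)$. ∎

For normal distributions, a much larger $\eta$ preserves the separation. We prove this in Appendix C.

**Lemma 5.** *Let $q$ and $p$ be $\zeta$-normal with $\ell_1(q,p)\ge\epsilon$. For $M=\lceil C\zeta^{-1}\log(n/(\zeta\epsilon))\rceil$ and $\eta=M^{-2}$, we have $\mathrm{KL}(\mathcal N_\eta q\|\mathcal N_\eta p)\ge c\epsilon^2$.*

By Theorem 4 we may then take $\gamma=c\epsilon^2M^{-80}$. This gives $m=O(nM^{160}/\epsilon^4)$, the first bound of Theorem 2.

### 5.2 Extension to unknown kernels

As in [15], we test a finite set of candidates on the same samples. The next lemma is proved in Appendix D.

**Lemma 6.** *For $0<\beta<1$, every family of kernels has a subset $\mathcal M$ of size at most $(Cn^2/\beta)^{n^2}$ such that every DPP in the family is within $\ell_1$-distance $\beta$ of some $p_K$ with $K\in\mathcal M$.*

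The quantity $L(t)$ is the $q$-expectation of a function that is bounded by $Cn$ and has $p_K$-expectation zero. The entries of $\mu_q-\mu_{p_K}$ and $\Sigma_q-\Sigma_{p_K}$ are $O(\ell_1(q,p_K))$. Hence
$$\mathcal D(q,K)\le Cn^2\,\ell_1(q,p_K).\tag{5}$$

*Proof of Theorem 1, part 2.* Take $\gamma$ as in part 1, and apply Lemma 6 to all kernels with $\beta=c\gamma/n^2$. Draw $O(\log|\mathcal M|)$ independent batches of $5m$ samples. For each $K\in\mathcal M$, run Algorithm 1 on every batch and take the majority answer. Accept if some candidate is accepted.

By Chernoff and union bounds, with probability $0.99$ all candidates with $\mathcal D\le\gamma/4$ are accepted and all with $\mathcal D\ge\gamma$ are rejected. If $q$ is a DPP, then (5) provides a candidate of the first kind. If $q$ is SR and $\epsilon$-far from all DPPs, every candidate is of the second kind. Finally, $\log|\mathcal M|=O(n^2\log(n/\epsilon))$. ∎

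The same argument, with $\zeta$-normal kernels and $\gamma=c\epsilon^2M^{-80}$, proves the second bound of Theorem 2.

## 6 Lower bound

Both parts of Theorem 3 use Paninski's construction [21]. Let $p$ have support of even size $M$, with $p\ge1/(2M)$ on it. Pair up the support. Give the two points of each pair opposite random signs $r_x$, independently across pairs. For $\theta\le1/2$ put $q_r(x)=p(x)+\theta r_x/M$, so that $\ell_1(q_r,p)=\theta/2$.

For independent $r$ and $r'$, we have $\sum_xq_r(x)q_{r'}(x)/p(x)=1+\sum_{j\le M/2}\pm a_j$, with independent uniform signs and $0\le a_j\le4\theta^2/M$. Therefore
$$1+\chi^2\big(\mathbb E_rq_r^{\otimes m},\,p^{\otimes m}\big)\le\prod_j\cosh(ma_j)\le e^{4m^2\theta^4/M}.\tag{6}$$
Distinguishing $p$ from a random $q_r$ thus takes $\Omega(\sqrt M/\theta^2)$ samples. We must show that $q_r$ is an admissible alternative with probability $1-o(1)$.

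**Proof of Theorem 3, part 1.** Let $p(S)\propto n+|S|$. This is a DPP, since it is proportional to the principal minors of $I+\mathbf 1\mathbf 1^\top/n$. Also $p\ge2/(3N)$. Take $M=N$ and $\theta=32\epsilon$.

Under any tilt of $p$, the probability $\pi_{ab}$ that $(X_i,X_j)=(a,b)$ is proportional to $e^{ah_i+bh_j}(s+a+b)$ for some $s\in[n,2n-2]$. Hence
$$\frac{\pi_{11}\pi_{00}}{\pi_{10}\pi_{01}}=1-\frac1{(s+1)^2}.$$
Since $|q_r/p-1|\le2\theta$, passing to $q_r$ multiplies this ratio by $1+O(\theta)$. For $\theta\le c/n^2$ the ratio stays in $[1-2/n^2,1]$. As $\Sigma_{ij}=\pi_{11}\pi_{00}-\pi_{10}\pi_{01}$, every tilt of $q_r$ satisfies
$$-2\mu_i\mu_j/n^2\le\Sigma_{ij}\le0\qquad(i\ne j).$$
In particular, $q_r$ is Rayleigh.

At $z=e^h$, the matrix $D_z(\nabla^2\log g_{q_r})D_z$ has diagonal entries $-\mu_i^2$ and off-diagonal entries $\Sigma_{ij}$. After conjugation by $D_\mu^{-1}$ it is diagonally dominant, so it is negative semidefinite. Thus $g_{q_r}$ is log-concave. Its derivative in the variables of $S$ is the limit of $g_{q_r}/\prod_{i\in S}z_i$ as those variables tend to infinity, and so is log-concave in the remaining variables.

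Now fix any distribution $p'$, and one point $x$ in each pair. At least one value of $r_x$ gives $|q_r(x)-p'(x)|\ge\theta/N$. By Hoeffding's inequality, $\ell_1(q_r,p')\ge\theta/16$ except with probability $e^{-N/16}$. Lemma 6 gives a $(\theta/32)$-net of all DPPs with $e^{O(n^3)}$ elements. By a union bound, $q_r$ is $\epsilon$-far from all DPPs with probability $1-o(1)$. Now apply (6). ∎

**Proof of Theorem 3, part 2.** Take $M=\binom n{n/2}=\Theta(N/\sqrt n)$ and $\theta=2\epsilon$. The claim follows from (6) and the next lemma, which is proved in Appendix E. ∎

**Lemma 7.** *If $p$ is uniform on the sets of size $n/2$ and $\theta\le c/n^3$, then $q_r$ is SR with probability $1-o(1)$.*

**The lower bound in Theorem 2.** We use random matchings, as in [9, 10]. Let $k=\lfloor n/2\rfloor$ and $\theta=C\epsilon/\sqrt k$. For a permutation $\tau$ of $[k]$, put
$$q_\tau(x)=2^{-n}\prod_{i\le k}(1-\theta\sigma_i\sigma_{k+\tau(i)}),\qquad \sigma=2x-\mathbf 1.$$
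This is a DPP whose kernel has diagonal entries $1/2$, entries $\sqrt\theta/2$ on matched pairs, and zeros elsewhere. For $\epsilon\le c$, the kernel is $\frac14$-normal and $q_\tau$ is $\epsilon$-far from the uniform distribution $p=p_{I/2}$.

Expanding the products shows that $\sum_xq_\tau(x)q_{\tau'}(x)/p(x)=\prod(1+\theta^{2l})$, where $l$ runs over the cycle lengths of $\tau^{-1}\tau'$. The number $f$ of fixed points of a uniform permutation satisfies $\mathbb Ee^{af}\le\exp(e^a-1)$ for $a\ge0$. Hence
$$1+\chi^2\big(\mathbb E_\tau q_\tau^{\otimes m},\,p^{\otimes m}\big)\le\exp\big(mk\theta^4+e^{m\theta^2}-1\big).$$
Since $k\theta^2\le1$, a tester needs $m=\Omega(\theta^{-2})=\Omega(n/\epsilon^2)$. ∎

## 7 Discussion

The exponential cost of testing DPPs disappears once the data are known to be strongly Rayleigh. Log-submodularity and strong log-concavity do not have this effect.

Our tester for unknown kernels enumerates exponentially many candidates. By (5), any algorithm that learns a kernel to inverse polynomial $\ell_1$-error can replace the enumeration. Soundness does not depend on how the candidate was found. For example, suppose that we only need to accept kernels with nonzero entries of magnitude at least $\alpha$ and with cycle sparsity at most $\ell$. Then the estimator of [23], projected onto the set of kernels, gives a tester with running time $\mathrm{poly}(n,1/\epsilon,(4/\alpha)^\ell)$.

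Two questions remain open. The first is the optimal exponent in Theorem 1, and in particular whether near-linear sample size is possible without noise. The second concerns complex Hermitian kernels. Their DPPs are covered as alternatives but not as null hypotheses, because the inequality in Lemma 2 can be strict for them.

## A Proof of the Rigidity Theorem

**Proof of Lemma 1.** If $K\prec I$, then $p_K(S)\propto\det\Lambda_S$ with $\Lambda=K(I-K)^{-1}$. Tilting replaces $\Lambda$ by $V\Lambda V$. This gives the formula for $K^h$ and the identity $(K^h)^{h'}=K^{h+h'}$. Both extend to all kernels by continuity, because $\det(I+(V^2-I)K)=\mathbb E_{p_K}e^{\langle h,X\rangle}>0$.

The derivative of $K^h$ at $h=0$ in direction $u$ is
$$\tfrac12(D_uK+KD_u)-KD_uK=\tfrac14(D_u-AD_uA).\tag{7}$$
Since $\|A\|_{\rm op}\le1$, its trace norm is at most $\frac12\|u\|_1$. The same bound holds at every $h$, which proves the Lipschitz estimate.

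The formula for $\Sigma$ says that $\Sigma_{ii}=K_{ii}(1-K_{ii})$ and $\Sigma_{ij}=-K_{ij}^2$ for $i\ne j$. Schur's inequality gives $\Sigma\preceq I/2$. For any distribution, $T[u]$ is the derivative of the covariance under tilting in direction $u$, so (7) gives the formula for $T[u]$. As $|A_{ij}|\le1$, we get $\|T[u]\|\le\frac12\|u\|$. Finally,
$$T[u,u,u]=\tfrac14\operatorname{tr}(AD_u^3)-\tfrac14\operatorname{tr}\big((AD_u)^3\big),\tag{8}$$
and each trace has absolute value at most $\|u\|_\infty\|u\|^2$. ∎

**Proof of Lemma 2.** The coordinates are binary, so $T_{iij}=(1-2\mu_i)\Sigma_{ij}$ for all $i,j$, and $(1-2\mu_i)^2=1-4\Sigma_{ii}$. Thus $T_{iij}^2+4\Sigma_{ii}\Sigma_{ij}^2=\Sigma_{ij}^2$. Summing over all ordered triples with a repeated index yields
$$\|T\|^2-F(\Sigma)=\sum_{i,j,k\text{ distinct}}\big(T_{ijk}^2+4\Sigma_{ij}\Sigma_{jk}\Sigma_{ki}\big).\tag{9}$$

For distinct $i,j,k$, consider
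$$\mathbb E\prod_{l\in\{i,j,k\}}\big(1+z_l(X_l-\mu_l)\big)=1+\Sigma_{ij}z_iz_j+\Sigma_{ik}z_iz_k+\Sigma_{jk}z_jz_k+T_{ijk}z_iz_jz_k .$$
This equals $\prod_l(1-\mu_lz_l)$ times the generating polynomial of $(X_i,X_j,X_k)$ evaluated at the points $1+z_l/(1-\mu_lz_l)$. These substitutions preserve the upper half-plane, so the polynomial is stable by (F1).

Applying (F2) at $z_i=z_j=0$ and $z_k=s$ gives
$$\Sigma_{ik}\Sigma_{jk}s^2-T_{ijk}s-\Sigma_{ij}\ge0\qquad\text{for all }s\in\mathbb R.$$
Its discriminant is therefore nonpositive, and this discriminant is the summand in (9). For a DPP, (2) gives $T_{ijk}=2K_{ij}K_{jk}K_{ki}$, so each summand vanishes. ∎

**Proof of Lemma 3.** Write $\Sigma=\Sigma_p$ and $T=T_p$. Substitute $w=(X-\mu_q)+\delta$ in (3) and use $F(\Sigma)=\|T\|^2$. This gives
$$\mathbb E_q\phi_K=\langle G,\Delta\rangle-2\langle T,\Gamma\rangle+\delta^\top G\delta-6\langle T[\delta],\Delta\rangle-2T[\delta,\delta,\delta],\tag{10}$$
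which vanishes for $q=p$.

Expanding $F$ gives
$$F(\Sigma_q)-F(\Sigma)=\langle G,\Delta\rangle+3\|\Delta\|^2-2\sum_i\Delta_{ii}^2-4\operatorname{tr}\big(\Delta^2(2\Sigma+\Sigma_q)\big).$$
The last trace is nonnegative, because covariance matrices are positive semidefinite. By both parts of Lemma 2,
$$\|\Gamma\|^2=\|T_q\|^2-\|T\|^2-2\langle T,\Gamma\rangle\le\langle G,\Delta\rangle-2\langle T,\Gamma\rangle+3\|\Delta\|^2 .$$
Using (10), the right side equals
$$\mathbb E_q\phi_K+3\|\Delta\|^2-\delta^\top G\delta+2T[\delta,\delta,\delta]+6\langle T[\delta],\Delta\rangle .$$
Since $0\preceq\Sigma\preceq I/2$ and $\Sigma_{ii}\le1/4$, we have $G\succeq-I$. Since $\|\delta\|_\infty\le1$, Lemma 1 gives $2T[\delta,\delta,\delta]\le\|\delta\|^2$. The claim follows. ∎

**Proof of Theorem 4.** Write $p=p_K$, $q_t=q^{h_t}$ and $p_t=p^{h_t}$. Because $\|x\|^2=\langle\mathbf 1,x\rangle$ on $\{0,1\}^n$, Bayes' rule shows that $q_t$ is the conditional law of $X$ given $(Y_s)_{s\le t}$. Hence
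$$L(t)=\mathbb E\big[\mathbb E_{q_t}\phi_{K^{h_t}}\big].$$
The measure $q_t$ is SR, and $p_t$ is the DPP with kernel $K^{h_t}$, so Lemma 3 applies to this pair. If $q=p$, it gives $L\equiv0$ and $\mathcal D=0$.

*Evolution of the moments.* By the innovation theorem [13], $dY_t=\mu_{q_t}dt+d\tilde B_t$, where $\tilde B$ is a Brownian motion in the filtration of $Y$. For any fixed distribution $\nu$, put $\nu_t=\nu^{h_t}$. Itô's formula gives
$$d\nu_t(x)=\nu_t(x)\langle x-\mu_{\nu_t},\,dY_t-\mu_{\nu_t}dt\rangle.$$
It follows that
$$d\mu_{\nu_t}=\Sigma_{\nu_t}(dY_t-\mu_{\nu_t}dt),\qquad d\Sigma_{\nu_t}=T_{\nu_t}[dY_t-\mu_{\nu_t}dt]-\Sigma_{\nu_t}^2dt .$$
Let $\delta_t,\Delta_t,\Gamma_t$ be the moment differences between $q_t$ and $p_t$. Subtracting the equations for $\nu=q$ and $\nu=p$ gives
$$d\delta_t=\Delta_t\,d\tilde B_t-\Sigma_{p_t}\delta_t\,dt,\qquad d\Delta_t=\Gamma_t[d\tilde B_t]-\big(T_{p_t}[\delta_t]+\Sigma_{q_t}^2-\Sigma_{p_t}^2\big)dt .$$
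The drift of $\|\delta_t\|^2+\|\Delta_t\|^2$ is therefore
$$\|\Delta_t\|^2+\|\Gamma_t\|^2-2\langle T_{p_t}[\delta_t],\Delta_t\rangle-2\delta_t^\top\Sigma_{p_t}\delta_t-2\operatorname{tr}\big(\Delta_t^2(\Sigma_{q_t}+\Sigma_{p_t})\big).$$
We drop the last two terms, which are nonpositive. By Lemma 3 and the bound $\|T_{p_t}[\delta_t]\|\le\frac12\|\delta_t\|$, what remains is at most
$$\mathbb E_{q_t}\phi_{K^{h_t}}+4\|\Delta_t\|^2+2\|\delta_t\|^2+2\|\delta_t\|\|\Delta_t\|\ \le\ \mathbb E_{q_t}\phi_{K^{h_t}}+\tfrac92\big(\|\delta_t\|^2+\|\Delta_t\|^2\big).$$

All these processes are bounded, so the stochastic integrals have mean zero. The function $\Psi(t)=\mathbb E(\|\delta_t\|^2+\|\Delta_t\|^2)$ thus satisfies $\Psi'\le L+\frac92\Psi$. Multiply by $e^{-5t}$ and integrate by parts. Since $\mathcal D=2\Psi(0)+\int_0^\infty e^{-5t}L(t)\,dt$, we obtain
$$\Psi(0)+\frac12\int_0^\infty e^{-5t}\Psi(t)\,dt\le\mathcal D.\tag{11}$$

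*From moments to relative entropy.* Let $Q_t$ and $P_t$ be the laws of $(Y_s)_{s\le t}$ when $X\sim q$ and $X\sim p$. They are laws of Brownian motion with the bounded drifts $\mu_{q_s}$ and $\mu_{p_s}$. Girsanov's theorem and (11) give
$$\mathrm{KL}(Q_t\|P_t)=\frac12\int_0^t\mathbb E\|\delta_s\|^2ds\le e^{5t}\mathcal D .$$

Take $t=8\log(1/\eta)$. Given $X$, the bits $\mathbf 1\{Y_{t,i}>t/2\}$ differ from $X_i$ independently, each with probability $\Pr[N(0,1)>\sqrt t/2]\le e^{-t/8}=\eta$. Further independent flips raise this probability to exactly $\eta$. This procedure maps $Q_t$ to $\mathcal N_\eta q$ and $P_t$ to $\mathcal N_\eta p$. The data processing inequality completes the proof. ∎

## B Variance of the Estimator

**Proof of Lemma 4.** We first show that
$$|\phi_K(x)|\le Cn,\qquad|\phi_K(x)-\phi_{K'}(x')|\le C\big(\|K-K'\|_{\rm tr}+\|x-x'\|_1\big).\tag{12}$$
In the notation of (3),
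$$D_w=D_x-\tfrac12(I-I\circ A),\qquad D_{\Sigma w}=\tfrac14I\circ(D_w-AD_wA).$$
Moreover $w^\top\Sigma w=\operatorname{tr}(D_wD_{\Sigma w})$, $w^\top\Sigma^2w=\operatorname{tr}(D_{\Sigma w}^2)$ and $w^\top(I\circ\Sigma)w=\operatorname{tr}(D_w^2\Sigma)$. Together with (2) and (8), these identities express $\phi_K(x)$ as the trace of one fixed expression in $A$, $D_x$ and $I$. The expression uses linear combinations, matrix products and entrywise products, and does not depend on $n$.

Multiplication by a matrix $B$, in either product and on either side, increases the operator norm and the trace norm by a factor of at most $\|B\|_{\rm op}$. For the entrywise product this is Schur's inequality and its dual. The three inputs have operator norm at most one, so every subexpression has operator norm $O(1)$. This proves the first bound in (12). Changing one occurrence of an input at a time proves the second.

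*The term $\hat L$.* Conditionally on $t$, the pair $(X,h)$ in Algorithm 1 has the law of $(X,h_t)$. So $\mathbb E\hat L=\int_0^\infty e^{-5t}L(t)\,dt$.

By (12) and Lemma 1, $\phi_{K^h}(X)$ is $C(1+t)$-Lipschitz in $X$ for Hamming distance and $C\sqrt{tn}$-Lipschitz in $Z$ for Euclidean distance. By (F3) and the Gaussian Poincaré inequality, its variance given $t$ is at most $Cn(1+t)^2$.

It remains to bound the variance of the conditional mean $L(t)$. Lemma 3 and $\|\Gamma_t\|^2\ge0$ give $L\ge-\frac92\Psi$, so $|L|\le L+9\Psi$. By (11) and (12),
$$\int_0^\infty e^{-5t}L(t)^2dt\le Cn\int_0^\infty e^{-5t}\big(L(t)+9\Psi(t)\big)dt\le Cn\mathcal D .$$
Hence $\operatorname{Var}\hat L\le Cn(1+\mathcal D)/m$.

*The term $\langle\bar\xi,\bar\xi'\rangle$.* The vector $\xi$ has mean $a=(\delta_0,\Delta_0)$, and $\|a\|^2=\Psi(0)\le\mathcal D$. Let $\mathcal C$ be its covariance operator. Put $v=(X-X')/\sqrt2$ and $\xi_0=(X-\mu_q,vv^\top)$. Then $\xi-\xi_0$ is deterministic, so $0\preceq\mathcal C\preceq\mathbb E\xi_0\xi_0^\top$. With tildes denoting an independent copy,
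$$\|\mathcal C\|^2\le\mathbb E\langle\xi_0,\tilde\xi_0\rangle^2=\mathbb E\big(\langle X-\mu_q,\tilde X-\mu_q\rangle+\langle v,\tilde v\rangle^2\big)^2\le Cn^2 .$$
For the last step, condition on the copy. Each inner product is then a sum of at most two centered 1-Lipschitz functions of samples, so it has fourth moment $O(n^2)$ by (F3).

By independence, $\mathbb E\langle\bar\xi,\bar\xi'\rangle=\Psi(0)$ and
$$\operatorname{Var}\langle\bar\xi,\bar\xi'\rangle=\frac{2a^\top\mathcal Ca}m+\frac{\|\mathcal C\|^2}{m^2}\le C\Big(\frac{n\mathcal D}m+\frac{n^2}{m^2}\Big).$$
Adding the two terms proves the lemma. ∎

## C Additional Noise on Normal Distributions

**Proof of Lemma 5.** We truncate the logarithm of a zero-free polynomial, as in Barvinok's method [4].

Let $\nu$ be SR. By (F1), the homogenization of $g_\nu$ is stable. Multiplying all its variables by the imaginary unit shows that $g_\nu(z)\ne0$ when all $\operatorname{Re}z_j>0$. By (1), $\hat g_\nu$ has no zeros in the open unit polydisc. There we may write
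$$\log\hat g_\nu=\sum_{d\ge1}f_{\nu,d},$$
with $f_{\nu,d}$ homogeneous of degree $d$. The real part of this logarithm is at most $n\log2$. Carathéodory's coefficient inequality, applied to $s\mapsto\log\hat g_\nu(s\sigma)$, gives $|f_{\nu,d}(\sigma)|\le2n$ for $\sigma\in\{\pm1\}^n$.

Write $q=\mathcal N_\zeta q_0$ and $p=\mathcal N_\zeta p_0$. For $\rho\in[0,1]$, let $H(\rho)=\mathrm{KL}(\mathcal N_{(1-\rho)/2}\,q\,\|\,\mathcal N_{(1-\rho)/2}\,p)$. Then
$$H(\rho)=\sum_{d\ge1}(1-2\zeta)^d\rho^dP_d(\rho),\qquad P_d(\rho)=\mathbb E_{\mathcal N_{(1-\rho)/2}\,q}\big[f_{q_0,d}(\sigma)-f_{p_0,d}(\sigma)\big].$$
Noise multiplies the expectation of a product of $j$ distinct signs by $\rho^j$. So $P_d$ is a polynomial of degree at most $d$, and $|P_d|\le4n$ on $[0,1]$.

The sum of the first $M$ terms is thus a polynomial $R$ of degree at most $2M$. On $[0,1]$, our choice of $M$ gives
$$|H-R|\le2n\zeta^{-1}e^{-2\zeta M}\le\beta:=e^{-9}\epsilon^2 .$$
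By data processing, $H$ is nondecreasing. Hence $|R|\le H(1-2\eta)+\beta$ on $[0,1-2\eta]$. Chebyshev's extremal inequality bounds $|R(1)|$ by this quantity times
$$\cosh\big(2M\operatorname{arccosh}(1+8\eta)\big)\le e^{8M\sqrt\eta}=e^8 .$$
With Pinsker's inequality,
$$2\epsilon^2\le H(1)\le e^8\big(H(1-2\eta)+\beta\big)+\beta\le e^8H(1-2\eta)+\epsilon^2 .$$
Therefore $H(1-2\eta)\ge e^{-8}\epsilon^2$. ∎

## D A Net for DPPs

**Proof of Lemma 6.** Let $C_{ij}(J)$ be the cofactors of $B=K-I_{\bar J}$. Up to sign, the principal minor of $B$ on $S$ is the probability that a sample agrees with $J$ on $S$. Hence $\sum_J|C_{ii}(J)|=2$.

For $i\ne j$, the Desnanot–Jacobi identity gives
$$C_{ij}^2=C_{ii}C_{jj}-\det B\cdot\det B_{[n]\setminus\{i,j\}} .$$
Each of the four minors on the right is at most, in absolute value, the probability of agreeing with $J$ outside $\{i,j\}$. So $\sum_J|C_{ij}(J)|\le4\sqrt2$.

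Differentiating $p_K(J)$ along the segment between two kernels now gives
$$\ell_1(p_K,p_{K'})\le3\sum_{i,j}|K_{ij}-K'_{ij}|.$$
Partition $[-1,1]^{n\times n}$ into cubes of side at most $\beta/(3n^2)$, and choose one kernel of the family from each cube that contains one. ∎

## E Strongly Rayleigh Perturbations of a $k$-DPP

**Proof of Lemma 7.** Let $n=2k$. Write $e_j$ for the elementary symmetric polynomials, $z^S=\prod_{i\in S}z_i$, and $z^2=(z_i^2)_i$. Put
$$R_j=e_j^2-e_{j-1}e_{j+1},\qquad\bar R_j=e_j^2+|e_{j-1}e_{j+1}| .$$

*Step 1: a lower bound on $R_j$.* Sum-of-squares formulas of the following kind appear in [14], and are used in [2] to perturb elementary symmetric polynomials. Comparing coefficients, using $\binom{2l}l-\binom{2l}{l-1}=\frac1{l+1}\binom{2l}l$, gives the first equality in
$$R_j=\sum_{|S|=|S'|=j}\frac{z^Sz^{S'}}{1+|S\setminus S'|}=\sum_{|B|\le j}\int_0^1(1-s)^{|B|}s^{j-|B|}ds\ \Big(\sum_{S\supseteq B,\,|S|=j}z^S\Big)^2 .$$
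The second follows by integrating $s^{|S\setminus S'|}=\sum_{B\subseteq S\cap S'}(1-s)^{|B|}s^{j-|B|}$. Keep only the terms with $B=\emptyset$ or $|B|=j$. For real $z$ and $j\ge1$, this gives
$$(j+1)R_j(z)\ge e_j(z)^2+e_j(z^2),\qquad\text{and hence}\qquad R_j\le\bar R_j\le(2j+3)R_j .\tag{13}$$

*Step 2: comparing adjacent degrees.* We claim that for $z\in\mathbb R^{n-2}$,
$$R_{k-2}R_k\le Cn^2R_{k-1}^2 .\tag{14}$$
By continuity, assume $e_{k-3}(z)\ne0$. Differentiate $\prod_i(y+z_ix)$ a total of $k-3$ times in $x$ and $k-3$ times in $y$. By Rolle's theorem, the resulting quartic is a product of real linear forms. So there are $u\in\mathbb R^4$ and $\kappa\ne0$ with
$$e_{k-3+l}(z)\Big/\binom{n-2}{k-3+l}=\kappa\,e_l(u)\Big/\binom4l,\qquad l=0,\dots,4 .$$
The five binomial coefficients on the left agree up to constant factors. Thus for $l=1,2,3$, the ratios $\bar R_{k-3+l}(z)/\bar R_l(u)$ agree up to constant factors whenever they are defined.

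By (13), Cauchy–Schwarz and the log-concavity of the sequence $e_l(u^2)$, we have $c\,e_l(u^2)\le\bar R_l(u)\le C\,e_l(u^2)$. The inequality $e_1(u^2)e_3(u^2)\le e_2(u^2)^2$ now gives $\bar R_{k-2}(z)\bar R_k(z)\le C\bar R_{k-1}(z)^2$. With (13), this proves (14).

*Step 3: the random part.* For distinct $a,b\in[n]$ and $B\subseteq\{a,b\}$, put $j=k-|B|$ and
$$\rho_B(z)=\sum_{S\subseteq[n]\setminus\{a,b\},\ |S|=j}r_{S\cup B}\,z^S .$$
We claim that with probability $1-o(1)$, for all $a,b,B$ and all real $z$,
$$|\rho_B(z)|\le Cn\sqrt{e_j(z^2)} .\tag{15}$$

By continuity, assume all $z_i\ne0$. We construct a net for the unit vectors $v(z)=(z^S)_{|S|=j}/\sqrt{e_j(z^2)}$. Sort the moduli $|z_i|$, and suppose the $l$ largest exceed the rest by a factor of more than $2^{10n}$. Scale these $l$ variables down together until that factor is exactly $2^{10n}$.

Monomials containing $\min(l,j)$ of these variables are all multiplied by the same positive number. Every other monomial is at most $2^{-10n}$ times the largest one in absolute value, both before and after scaling, as one sees by exchanging one variable. So $v(z)$ moves by $O(2^{-9n})$.

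After at most $n$ such steps and a common rescaling, all moduli lie in $[1,2^{10n^2}]$. Rounding their logarithms to multiples of $2^{-2n}$ moves $v(z)$ by $O(n2^{-2n})$. We obtain a $2^{-n}$-net with $e^{O(n^2)}$ elements.

For a fixed unit vector, Hoeffding's inequality shows that its inner product with the signs exceeds $Cn$ in absolute value with probability at most $2e^{-C^2n^2/4}$. Passing to the net changes this inner product by at most one. A union bound proves (15).

*Step 4: stability.* The generating polynomial of $q_r$ is proportional to $\sum_{B\subseteq\{a,b\}}c_Bz^B$, where $c_B=e_{k-|B|}+\theta\rho_B$ depends only on the other $n-2$ variables. By (13) and (15), $|e_j|\le\sqrt{nR_j}$ and $|\rho_B|\le Cn\sqrt{nR_j}$. Its Rayleigh difference in $a,b$ therefore satisfies
$$c_{\{a\}}c_{\{b\}}-c_\emptyset c_{\{a,b\}}\ \ge\ R_{k-1}-C\theta n^2\big(R_{k-1}+\sqrt{R_{k-2}R_k}\big)\ \ge\ (1-C\theta n^3)R_{k-1},$$
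where the last step uses (14). This is nonnegative for $\theta\le c/n^3$, so $q_r$ is SR by (F2). ∎
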